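# Best of Both Worlds against Adaptive Opponents: Safe Exploitation versus Pseudorandomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a player in a repeated fair zero-sum game can learn the best response to an *adaptive* opponent from bandit feedback, while losing at most a small constant in expectation to any opponent whatsoever. For every matrix game with a unique equilibrium, and opponents against whom no mistake is irreversible, we characterize when this is possible at a polynomial rate. The class of opponents must be learnable without regard to risk, and a player who only uses the min-max strategy must be able to tell its exploitable members from equilibrium play. Both directions are efficient black-box reductions. For bounded-memory classes that are closed under noise, in fully mixed games, we obtain a dichotomy: either the risk can be made exponentially small, or the product of risk and regret is essentially linear in the horizon $T$. Consequently, if learning parity with noise is hard, there are small automata against which constant risk and $\tilde O(\sqrt T)$ regret are achievable, yet every polynomial-time algorithm with such regret risks nearly $\sqrt T$. We also give one efficient strategy with exponentially small risk that wins $\Omega(\sqrt T)$ from every learner with a given $O(\sqrt T)$ regret bound.

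## 1 Introduction

Alice and Bob play a zero-sum game of value zero for $T$ rounds. Alice's *risk* is the largest expected total loss that any Bob can inflict on her. Min-max play has no risk but may win nothing from a weak opponent. Müller et al. (2025) showed that almost no risk is needed to do better. If the min-max strategy has full support, their bandit algorithm has risk $1$ and external regret $\tilde O(\sqrt T)$. It therefore exploits every exploitable *oblivious* opponent.

External regret says little once Bob reacts to Alice. Suppose she wins when two pennies match, and Bob always plays the opposite of her previous move. Uniform play has small external regret and wins nothing, while alternating wins every round. The appropriate benchmark is what Alice could have won against Bob's entire strategy. She has two ways of finding out what that strategy is.

**1) Watching.** She plays the min-max strategy and records his answers.

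> *Alice risks nothing, but she only sees how Bob responds to min-max play.*

**2) Experimenting.** She steers Bob with action sequences of her choice, as algorithms for learning automata or minimizing policy regret do.

> *Alice can find the best response, but a different Bob may punish every experiment.*

Müller et al. (2025, Appendix A) leave open how far their guarantee extends to this setting.

**Question 1.** *Against which classes of adaptive opponents can Alice learn the best response while risking only $O(1)$ units?*

There are exponentially many opponents with $n$ states, so computation matters as well.

**Question 2.** *If a class can be learned safely, and can be learned in polynomial time, can it be learned safely in polynomial time?*

We answer the first question with a characterization, and the second in the negative under a standard cryptographic assumption.

**Contributions.**

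- We prove that a class is learnable with small constant risk if and only if it is learnable and *detectable*. Detectable means that watching suffices to tell its exploitable members from equilibrium play (Theorem 3.1). The equivalence holds with and without a bound on running time, and it does not require full support. For automata with polynomial hitting time, safety costs nothing in the exponent of $T$ beyond $\sqrt T$ (Corollary 3.1).
- For bounded-memory classes that are closed under noise, we show that there is no intermediate regime. Any polynomial improvement on the trade-off risk $\times$ regret $\approx T$ can be amplified to exponentially small risk (Theorem 4.1).
- We deduce that safety has a computational price, already in matching pennies. Against noisy parity automata, the best of both worlds is achievable in exponential time, while the trade-off above is tight in polynomial time (Corollary 4.1).
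- We show that no-regret learners can be exploited safely and efficiently, without knowing which algorithm they run (Theorem 5.1).

### 1.1 Related Work

Constant regret to a comparator was obtained by Even-Dar et al. (2008) under full information and by Müller et al. (2025) under bandit feedback. One can apply the extensive-form theorem of Müller et al. to blocks of $n$ rounds, but the resulting bound is exponential in $n$. Lattimore (2015) proved a trade-off of the form risk $\times$ regret $\gtrsim T$ for deterministic comparators. We find the same trade-off for a full-support comparator, for a computational reason.

In *safe opponent exploitation*, Ganzfried and Sandholm (2015) finance deviations from past winnings. Our algorithm uses this idea, and it raises its initial capital by coin betting (Orabona and Pál, 2016). Powers and Shoham (2005) and Chakraborty and Stone (2010) best-respond to bounded-memory opponents but protect only the average payoff. Li and Huang (2026) and Guo (2026) bound the exploitability of each round's strategy, which permits a total loss that grows with $T$. Without a risk constraint, adaptive opponents are studied by Freund et al. (1995), Arora et al. (2012) and Liu et al. (2026), among many others.

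The link between unpredictability and pseudorandomness is due to Yao (1982), whose hybrid argument we use. Budinich and Fortnow (2011) and Hubáček et al. (2016) apply it to repeated games with few random bits. It is also classical that noisy parities are easy to learn from chosen inputs (Goldreich and Levin, 1989) and are believed hard to learn from random ones (Blum et al., 1993). Our main new step shows that a bound on risk takes away the power to choose inputs: a safe strategy can be simulated from a recording of min-max play.

Assos et al. (2024) and Su and Vlatakis-Gkaragkounis (2026) extract surplus from learners that run Hedge or follow-the-regularized-leader, with no constraint on the optimizer's risk. Even-Dar et al. (2008) showed that $O(\sqrt T)$ regret forces $\Omega(\sqrt T)$ regret to the average expert. Section 5 shows that a single safe strategy can collect this amount.

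## 2 Preliminaries

**Notation.** We write $\Delta_A$ for the simplex over $[A]$ and $e_a$ for its vertices. The notation $\tilde O$ hides polylogarithmic factors. The game is fixed throughout. Constants $c,C>0$, and those hidden by $O(\cdot)$, depend only on the game unless stated otherwise.

**The Game.** The matrix $U\in[-1,1]^{A\times B}$ lists Alice's *gains*, and $V(\mu,\nu)=\langle\mu,U\nu\rangle$.

**Assumption 2.1.** The game has value zero and a unique equilibrium $(\mu^\star,\nu^\star)$.

The first condition is a normalization. The second holds for generic matrices (Bohnenblust et al., 1950), and for Rock-Paper-Scissors and matching pennies. Let $I$ and $J$ be the supports of $\mu^\star$ and $\nu^\star$, and let $\delta$ be the smallest positive entry of the two vectors. The game is *fully mixed* if $I=[A]$ and $J=[B]$.

**Lemma 2.1.** *There is $c_0>0$ such that, for all $\mu$ and $\nu$,*
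$$\min_{b\in J}V(\mu,e_b)\le-c_0\|\mu-\mu^\star\|_1,\qquad \max_{a\in I}V(e_a,\nu)\ge c_0\|\nu-\nu^\star\|_1 .$$

> **Protocol 1 (Bandit Feedback).** For $t=1,\dots,T$:
> 1. Alice announces $\mu^t\in\Delta_A$, possibly using private coins.
> 2. Bob chooses $\nu^t\in\Delta_B$.
> 3. Actions $a^t\sim\mu^t$ and $b^t\sim\nu^t$ are drawn independently. Alice observes $a^t$ and her gain $u^t=U_{a^t,b^t}$.

Let $G_t=\sum_{s\le t}u^s$. The *risk* of a strategy $\sigma$ is the supremum of $\mathbb E[-G_T]$ over all rules that choose $\nu^t$ from the announcements and the past actions. By Kuhn's theorem, the announcement is immaterial if Alice's running time is unrestricted. Proposition 4.2 removes it from our hardness result.

**Adaptive Opponents.** A *history* $h$ is a finite sequence of pairs $(a,u)$. An *opponent* $\beta$ maps histories to $\Delta_B$. Any Bob who reacts to past actions, with or without a hidden state, induces such a map by conditioning. We write $\beta|h$ for the continuation after $h$, and we only consider histories that can occur.

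Let $\mathrm{OPT}_t(\beta)$ be the largest expected gain of any strategy in $t$ rounds against $\beta$. The *regret* of a $T$-round strategy is
$$\mathcal R_\sigma(\beta)=\sup_h\big\{\mathrm{OPT}_T(\beta|h)-\mathbb E_{\sigma,\beta|h}[G_T]\big\}.$$
Thus Alice competes with the true best response, and she does not know the state in which she meets Bob.

Small regret is impossible in general if one move can have permanent consequences. We therefore make the usual bounded-span assumption. For $L\ge1$, call $\beta$ *$L$-forgiving* if there is a number $v(\beta)\in[0,1]$, its *exploitability*, with
$$|\mathrm{OPT}_t(\beta|h)-t\,v(\beta)|\le L\qquad\text{for all }t\text{ and }h.$$

An *automaton* attaches a mixed action to each of finitely many states, and it changes state as a deterministic function of Alice's action.

**Lemma 2.2.** *An automaton in which every state can be reached from every other within $d\ge1$ rounds is $2d$-forgiving.*

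**Tests.** A *test* of length $m$ is a randomized map $\varphi$ from histories of length $m$ to $\{0,1\}$. Its *advantage* against $\beta$ is
$$\inf_h\ \mathbb P_{\mu^\star,\beta|h}[\varphi=1]-\mathbb P_{\mu^\star,\nu^\star}[\varphi=1],$$
where Alice plays $\mu^\star$ in every round.

**Definition 2.1.** A *family* is a sequence $\mathcal C=(\mathcal C_n)_{n\ge2}$ of classes of $\mathrm{poly}(n)$-forgiving opponents.

- $\mathcal C$ is *learnable* if, for some $k$ and all $n,T$, one strategy has regret at most $n^kT^{1-1/k}$ against all of $\mathcal C_n$. It is *learnable with risk $r$* if these strategies also have risk at most $r$.
- $\mathcal C$ is *detectable* if, for some $k$, all $n$ and all $\varepsilon\in(0,1]$, one test of length at most $(n/\varepsilon)^k$ has advantage at least $(\varepsilon/n)^k$ against every $\beta\in\mathcal C_n$ with $v(\beta)\ge\varepsilon$.

We add the word *efficiently* if the strategies run in time $\mathrm{poly}(n,T)$, or the tests in time $\mathrm{poly}(n/\varepsilon)$. When running time matters, $U$ is rational and parameter bounds are efficiently computable. We ignore rounding and sampling errors, which can be made exponentially small.

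Regret is measured against the class, but risk is always measured against every Bob.

## 3 General Adaptive Opponents

Our main result answers Question 1.

**Theorem 3.1.** *There is $r_0>0$, depending only on the game, such that the following are equivalent for every family $\mathcal C$.*

- *(a) $\mathcal C$ is learnable with risk $r_0$.*
- *(b) $\mathcal C$ is learnable and detectable.*
- *(c) $\mathcal C$ is learnable with risk $r$ for every $r=r(n)\ge2^{-\mathrm{poly}(n)}$.*

*The same holds with "efficiently" added throughout. If $\mu^\star$ has full support, $r_0$ may be replaced by any constant, or even by $O(\sqrt{\log(nT)})$.*

In the efficient version, the theorem says that the only obstacle to making a learner safe is an exploitable opponent whose play is pseudorandom to a min-max player.

### 3.1 From Tests to Bets

A test does not protect Alice by itself, because Bob can trigger it on purpose and then punish her. She must convert the evidence into money first.

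A *probe* of length $m$ with $N$ *tips* is a subroutine that plays $\mu^\star$ for at most $m-1$ rounds and then names actions $\hat a_1,\dots,\hat a_N\in I$ for the next round. It may use all of Alice's observations. It has *edge* $\gamma$ against $\beta$ if, for every $h$, there is an index $i$ such that each call during play against $\beta|h$ satisfies
$$\mathbb E\big[V(e_{\hat a_i},\nu)\mid\text{everything before the call}\big]\ge\gamma,$$
where $\nu$ is Bob's mixed action in the round after the call.

**Lemma 3.1.** *Every test of length $m$ yields a probe of length $m$ with one tip, which evaluates the test $B$ times. If the test has advantage $\alpha$ against $\beta$, the probe has edge $c_0\alpha/m$.*

### 3.2 Upper Bound

**Theorem 3.2.** *Let $T\ge2$ and $r\in(0,1]$. Algorithm 1 has risk at most $r$. Against every $L$-forgiving $\beta$ with $\mathcal R_\sigma(\beta)\le R$, its regret is at most*
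$$2R+5L+2+v(\beta)\,T_0,$$
*where $T_0=T$. If the probe has edge $\gamma>0$ against $\beta$, one can instead take*
$$T_0=\frac{8mW}{\delta\gamma}\log\frac{2NW}{r},\qquad\text{where } W=\tilde O(R+L\sqrt T).$$

> **Algorithm 1 (Bet, then Learn).** Input: a $T$-round strategy $\sigma$, bounds $R$ and $L$, a risk $r$, and a probe. Play stops after round $T$.
> 1. Set $\ell=2R+12L\sqrt T$, $\ q=\lceil\log_2T\rceil$, $\ W=q(\ell+1)$, $\ \lambda=\delta/(4W)$, and $w_i=r/N$ for $i\in[N]$.
> 2. *Betting phase.* While $\sum_iw_i<W$:
>    - Call the probe to obtain $\hat a_1,\dots,\hat a_N$.
>    - Play $\mu=(1-\lambda\sum_iw_i)\mu^\star+\lambda\sum_iw_ie_{\hat a_i}$ and observe $(a,u)$.
>    - Set $\hat u_i=u\,\mathbb 1\{a=\hat a_i\}/\mu(a)$ and $w_i\leftarrow w_i(1+\lambda\hat u_i)$.
> 3. *Learning phase.* Up to $q$ times, run a fresh copy of $\sigma$ until that run has lost at least $\ell$.
> 4. Play $\mu^\star$.

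**Our Algorithm.** Each tip has an account $w_i$ and stakes a fixed fraction of it. The accounts stay positive, and in expectation their total grows no faster than Alice's true winnings. When they reach $W$, she can pay for all of the learner's experiments. The learner may then use any action, including those outside $I$.

**Regret Analysis.** The account of a good tip grows exponentially, which bounds the length of the betting phase. The next lemma shows that each run of the learner survives its loss limit with probability at least $1/2$. The full proof is in Appendix A.3.

**Lemma 3.2.** *Let $\beta$ be $L$-forgiving, let $v=v(\beta)$, and suppose $\mathcal R_\sigma(\beta)\le R$. When $\sigma$ plays any $\beta|h$, every stopping time $\tau\le T$ satisfies*
$$\mathbb E[\tau v-G_\tau]\le R+2L,\qquad\text{and moreover}\qquad \mathbb E\max_{0\le t\le T}(tv-G_t)\le R+6L\sqrt T .$$

Probes with many tips give sharper rates than Lemma 3.1. Say that an automaton has *hitting time* $H\in\mathbb N$ if, under min-max play, the expected time to reach any state from any other is at most $H$.

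**Corollary 3.1.** *Suppose some strategy has regret $R$ against a class of automata with at most $n$ states and hitting time $H$. Then some strategy has risk $1$ and regret $\tilde O(nH^2(R+n\sqrt T))$ against this class.*

This strategy enumerates automata, so it is not efficient. Section 4.3 gives evidence that this is unavoidable.

**Remark 3.1.** Only a weak prediction has to come from watching. In matching pennies, let Bob play a monotone DNF $f$, with at most $n$ terms, of Alice's last $n$ moves. The query algorithm of Angluin (1988) has regret $O(n^3)$, since a query costs $n+1$ rounds. Monotonicity and the Poincaré inequality give $|\hat f(\emptyset)|+\sum_j\hat f(\{j\})\ge1$ for the Fourier coefficients. So after $n$ uniform moves, one of the tips $+1,-1,a^{t-1},\dots,a^{t-n}$ has edge $1/(n+1)$. Algorithm 1 is then efficient, with risk $1$ and regret $\tilde O(\mathrm{poly}(n)\sqrt T)$.

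### 3.3 Lower Bound

**Theorem 3.3.** *Let $\sigma$ be a $T$-round strategy with risk at most $r$, where $r\le r_0$ unless $\mu^\star$ has full support. There is a test of length $T$, which runs $\sigma$ once, with advantage $e^{-C(1+r^2)}$ against every $L$-forgiving $\beta$ that satisfies*
$$v(\beta)\,T\ge8\big(\mathcal R_\sigma(\beta)+2L+5\sqrt T\big).$$

The reason is that a safe strategy can barely move while Bob looks like an equilibrium player. Write $d_t=\|\mu^t-\mu^\star\|_1$.

**Lemma 3.3 (Safe strategies stay close to min-max play).** *If $\sigma$ has risk at most $r$, then for every $K\ge4$,*
$$\mathbb P_{\sigma,\nu^\star}\Big[\sum_{t\le T}d_t^2\ge K\Big]\le\frac{4r}{c_0\delta\sqrt K}.$$

The bound does not depend on $T$. In a fully mixed game, deviations cost nothing against $\nu^\star$ itself. However, Bob can charge for them at so low a rate that Alice cannot tell him from $\nu^\star$.

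Against an exploitable opponent, in contrast, Alice must deviate or win a lot. Until she does, her play has a likelihood ratio of bounded variance with respect to min-max play. The test can therefore run $\sigma$ on a recording and check whether it would have moved (Appendix A.4).

**Remark 3.2.** For general families, the allowance $O(\sqrt{\log(nT)})$ cannot be raised to an arbitrary polylogarithm. In matching pennies, let Bob play $+1$ if Alice's last $k=\lceil\log^2 n\rceil$ moves were $+1$, and uniformly otherwise. No test of length $m$ has advantage above $m2^{-k}$. Yet Alice can play $+1$ until she has lost $\sqrt{2k\log T}$. This has risk $O(\sqrt{k\log T})$ and regret $O(k)$.

## 4 Bounded-Memory Opponents

In this section the game is fully mixed. An opponent has *memory $n$* if his mixed action depends only on Alice's last $n$ actions and on the round number modulo $n$. Short histories are padded with fixed actions. By Lemma 2.2, such an opponent is $4n$-forgiving.

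For $\theta\in(0,1]$, the *dilution* $\beta_\theta=(1-\theta)\nu^\star+\theta\beta$ has the same weakness as $\beta$ at a smaller amplitude. A class is closed under dilution when Alice does not know how pronounced Bob's weakness is. For such classes, Theorem 3.1 extends from constant risk to polynomially large risk.

**Theorem 4.1 (Dichotomy).** *Suppose each $\mathcal C_n$ consists of memory-$n$ opponents and is closed under dilution. Then (a)–(c) of Theorem 3.1 are also equivalent to the following statement.*

- *(d) For some $k$ and all $n,T$, there is a strategy whose risk $r$ and regret $R$ against $\mathcal C_n$ satisfy*
$$(1+r)(R+\sqrt T)\le n^kT^{1-1/k}.$$

*The same holds for the efficient versions.*

For example, an efficient strategy with regret $\mathrm{poly}(n)\sqrt T$ and risk $T^{0.49}$ can be converted into an efficient learner with risk $2^{-n}$.

### 4.1 Upper Bound

The threshold in (d) is sharp, because a product of order $T$ requires no detectability.

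**Proposition 4.1.** *Suppose that for every horizon $m$, some strategy has regret at most $p\sqrt m$ against a class of $p$-forgiving opponents. Then for every $r\ge1$, some $T$-round strategy has risk at most $r$ and regret $\tilde O(p^2T/r+p\sqrt T)$. The reduction is efficient.*

The strategy runs the learner for as long as it can afford and reinvests the proceeds (Appendix B.1).

### 4.2 Lower Bound

**Theorem 4.2.** *Let $\sigma$ be a $T$-round strategy with risk at most $r$. Suppose it has regret at most $R$ against a dilution-closed class of memory-$n$ opponents. There is a test of length $O(T+n(1+r)^2)$ with advantage $1/2$ against every $\beta$ in the class that satisfies*
$$v(\beta)\,T\ge Cn(1+r)(R+\sqrt T).$$
*Its running time is polynomial in its length and in the running time of $\sigma$.*

Theorem 3.3 pays a factor $e^{Cr^2}$ for simulating $\sigma$ in one piece. We avoid this by cutting the play into $O((1+r)^2)$ segments in expectation. Each has a bounded likelihood ratio, so it can be produced from the recording by rejection sampling.

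After each cut there are $n$ rounds in which the recording does not reveal what Bob would have done. We fill them in with equilibrium play. Against a dilution with $\theta\approx1/((1+r)\sqrt n)$, these substitutions together are statistically invisible. Appendix B.2 gives the details.

*Proof of Theorem 4.1.* Taking $r=1$ shows that (c) implies (d). Statement (d) implies learnability. For $T=\mathrm{poly}(n/\varepsilon)$, it also makes Theorem 4.2 apply to every $\beta$ with $v(\beta)\ge\varepsilon$. Hence (d) implies (b). ∎

### 4.3 The Computational Price of Safety

Consider matching pennies, with actions $\pm1$ and $U_{a,b}=ab$. For $S\subseteq[n-1]$, let $\beta^S$ play $\prod_{j\in S}a^{t-j}$ in rounds $t$ divisible by $n$, and uniformly otherwise. Let $\mathcal P_n$ consist of all dilutions of these opponents.

**Assumption 4.1 (Learning parity with noise; Blum et al., 1993).** Let $S\subseteq[n]$ be uniformly random. Consider polynomially many independent samples $(x,y)$, where $x\in\{\pm1\}^n$ is uniform and $y$ is $\prod_{j\in S}x_j$ flipped with probability $1/4$. Polynomial-size circuits have negligible advantage in distinguishing these samples from uniform ones.

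**Corollary 4.1.** *The following hold against $\mathcal P_n$.*

- *(i) An exponential-time strategy has risk $1$ and regret $\tilde O(n^4\sqrt T)$.*
- *(ii) For every $r\ge1$, an efficient strategy has risk $r$ and regret $\tilde O(n^2T/r+n\sqrt T)$.*
- *(iii) Let Assumption 4.1 hold and let $T\le\mathrm{poly}(n)$. Every efficient strategy with risk $r$ and regret $R$ satisfies $(1+r)(R+\sqrt T)\ge cT/n^2$ for all large $n$.*

*Proof.* Each member of $\mathcal P_n$ is an automaton whose state consists of the round number modulo $n$ and a partial parity. It has at most $2n$ reachable states and hitting time $O(n)$. Always playing $+1$ has regret at most $2$. So (i) follows from Corollary 3.1, and (ii) from Proposition 4.1.

The opponent $\beta^S_{1/2}$ has exploitability $1/(2n)$. If (iii) fails, then for infinitely many $n$, Theorem 4.2 gives a polynomial-size test with advantage $1/2$ against every $\beta^S_{1/2}$. Under uniform play, a block of $n$ rounds consists of one noisy parity sample in dimension $n-1$, together with independent uniform signs. A uniform sample gives a block of play against $\nu^\star$. So the test contradicts Assumption 4.1. ∎

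This answers Question 2. Take $T=n^k$ with $k$ large. Then risk $1$ is compatible with regret $T^{1/2+O(1/k)}$. In polynomial time, that regret forces risk $T^{1/2-O(1/k)}$, and constant risk forces regret $T^{1-O(1/k)}$.

Alice knows a best response to every member of $\mathcal P_n$ from the start. Her only difficulty is to verify that it is safe to use.

The separation does not depend on Alice announcing her mixed actions.

**Proposition 4.2.** *There is a family for matching pennies that satisfies (i)–(iii) for large $n$ and horizons divisible by $2n$. For this family, (iii) holds even if Alice chooses her actions privately and her risk is measured only against automata with $O(n)$ states.*

## 5 No-Regret Opponents

Learning algorithms need not be forgiving on a scale independent of $T$, so we treat them directly. We return to Assumption 2.1. Call an opponent a *$\kappa$-learner* if, whenever Alice plays a fixed $\mu$ in all rounds,
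$$\mathbb E[G_T]\le T\min_bV(\mu,e_b)+\kappa\sqrt T .$$
Every algorithm that learns from past actions or payoffs and has expected external regret at most $\kappa\sqrt T$ is a $\kappa$-learner.

**Theorem 5.1.** *Suppose $\mu^\star$ is not pure, and fix $\kappa>0$. There is $c_\kappa>0$ such that, for all large $T$, one efficient strategy has risk at most $e^{-c_\kappa T}$ and wins at least $c_\kappa\sqrt T$ in expectation from every $\kappa$-learner.*

The order $\sqrt T$ is optimal, since a learner loses at most his external regret. The idea is that Bob must respond to a real bias of order $T^{-1/2}$ in Alice's play. He must therefore also respond to the fluctuations of min-max play, which have the same size. Alice bets on this response with stakes too small for him to notice reliably (Appendix C).

## 6 Conclusion

We showed that adaptive opponents can be exploited safely exactly when they can be learned and min-max play reveals that they are not at equilibrium. Pseudorandom opponents thus restore, for efficient algorithms, the conflict between regret minimization and minimax play.

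Three limitations remain. Our characterization assumes a matrix game with a unique equilibrium. It preserves polynomial learnability, but not necessarily the regret exponent. Finally, its efficient version uses Alice's announcements, and we do not know the right condition when she can hide them.

## A Deferred Proofs for General Adaptive Opponents

### A.1 Preliminaries

Every matrix game has an equilibrium in which each action outside the supports is strictly suboptimal (Goldman and Tucker, 1956). By uniqueness,
$$V(e_a,\nu^\star)<0\ \text{ for }a\notin I,\qquad V(\mu^\star,e_b)>0\ \text{ for }b\notin J. \tag{1}$$

*Proof of Lemma 2.1.* Let $\psi(\mu)=-\min_{b\in J}V(\mu,e_b)$, so that $\psi(\mu)\ge-V(\mu,\nu^\star)\ge0$. If $\psi(\mu)=0$, then by (1) the strategy $(1-s)\mu^\star+s\mu$ is optimal for small $s>0$. Hence $\mu=\mu^\star$.

Since $V(\mu^\star,e_b)=0$ on $J$, the ratio $\psi(\mu)/\|\mu-\mu^\star\|_1$ depends only on the direction of $\mu-\mu^\star$. It is continuous and positive on the compact set of feasible unit directions, so it has a positive minimum. The second inequality is symmetric. ∎

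*Proof of Lemma 2.2.* Let $\overline o_t$ and $\underline o_t$ be the largest and smallest values of $\mathrm{OPT}_t$ over initial states. The first sequence is subadditive and the second is superadditive. Steering to the best initial state and then following its optimal strategy shows that $\underline o_t\ge\overline o_t-2d$. By Fekete's lemma, $\overline o_t/t$ and $\underline o_t/t$ have a common limit $v$, and $\underline o_t\le tv\le\overline o_t$. ∎

### A.2 From Tests to Bets

*Proof of Lemma 3.1.* For $f\in\{0,1\}^B$ and any $\nu$, Lemma 2.1 gives $\max_{a\in I}V(e_a,\nu)\ge c_0\langle f,\nu-\nu^\star\rangle$. By the minimax theorem, some distribution $\rho_f$ on $I$ satisfies
$$V(\rho_f,\nu)\ge c_0\langle f,\nu-\nu^\star\rangle\qquad\text{for all }\nu .$$

The probe draws $t$ uniformly from $[m]$ and records $t-1$ rounds of min-max play. For each $b\in[B]$, it appends a simulated round $(a,U_{a,b})$ with $a\sim\mu^\star$, followed by $m-t$ simulated rounds of $(\mu^\star,\nu^\star)$. Let $f_b$ be the output of the test on this history. The tip is drawn from $\rho_f$.

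Let $p_j$ be the probability that the test outputs $1$ when the first $j$ rounds are real and the rest are simulated equilibrium rounds. Given $t$, we have $\mathbb E\langle f,\nu\rangle=p_t$ and $\mathbb E\langle f,\nu^\star\rangle=p_{t-1}$. So the tip gains at least $c_0(p_m-p_0)/m$ in expectation. This is at least $c_0\alpha/m$, because the advantage holds after every history. ∎

### A.3 Upper Bound

*Proof of Lemma 3.2.* Let $h_t$ be $h$ followed by the first $t$ rounds, and put $Z_t=G_t+\mathrm{OPT}_{T-t}(\beta|h_t)$. By Bellman's equation, $Z$ is a supermartingale. Write $Z_t=Z_0+M_t-Y_t$, where $M$ is a martingale, $Y$ is nondecreasing, and $M_0=Y_0=0$. Then $\mathbb EY_T=Z_0-\mathbb EG_T\le R$.

Since $\beta$ is $L$-forgiving,
$$tv-G_t\le2L+Y_T-M_t .$$
Optional stopping gives the first claim. Given the past, $Z_t$ lies in an interval of length $2+2L\le4L$. Hence $\mathbb EM_T^2\le4L^2T$, and Doob's inequality gives $\mathbb E\max_t|M_t|\le4L\sqrt T$. The second claim follows. ∎

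*Proof of Theorem 3.2.* In a betting round, $\lambda\sum_iw_i\le1/4$. So $\mu(a)\ge3\delta/4$ on $I$, and
$$|\lambda\hat u_i|\le\tfrac13,\qquad \mathbb E\hat u_i=V(e_{\hat a_i},\nu),\qquad \mathbb E\hat u_i^2\le\tfrac{4}{3\delta},$$
where the expectations are over that round's actions. In particular, all accounts stay positive.

*Risk.* In a betting round, the expected increase of $\sum_iw_i$ is $\lambda\sum_iw_iV(e_{\hat a_i},\nu)$. This is at most $V(\mu,\nu)$, because $V(\mu^\star,\nu)\ge0$. Thus, against any Bob, $G_t-\sum_iw_i$ is a submartingale during the betting phase, and it starts at $-r$. The expected gain of this phase is therefore at least
$$W\cdot\mathbb P[\text{the learning phase is reached}]-r .$$
The learning phase loses at most $q(\ell+1)=W$ on every sample path, and Step 4 loses nothing in expectation. So the risk is at most $r$.

*Length of the betting phase.* We claim that its expected length is at most $T_0$. This is trivial for $T_0=T$. It is also trivial if $\gamma<1/W$, since then the second value of $T_0$ exceeds $W^2\ge T$.

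Let $\gamma\ge1/W$, let $i$ be the good tip, and let the phase run without a horizon. We use $\log(1+x)\ge x-x^2$ for $|x|\le1/3$. Conditionally on the past, each iteration increases $\log w_i$ in expectation by at least
$$\lambda\gamma-\frac{4\lambda^2}{3\delta}=\lambda\Big(\gamma-\frac1{3W}\Big)\ge\frac{\lambda\gamma}2 .$$
The account starts at $r/N$ and never exceeds $2W$. By optional stopping, the expected number of iterations is at most $\frac{2}{\lambda\gamma}\log(2NW/r)$. Each iteration takes at most $m$ rounds, which proves the claim.

*Regret.* Call $\mathbb E\sum_t(v-u^t)$, taken over some part of the play, its *shortfall*. The regret is at most $L$ plus the total shortfall.

The betting phase has shortfall at most $vT_0+r$. By Lemma 3.2 and Markov's inequality, each run of $\sigma$ reaches its loss limit with conditional probability at most $1/2$. So at most two runs are started in expectation, and each has conditional shortfall at most $R+2L$. Step 4 is reached with probability at most $2^{-q}\le1/T$, so its shortfall is at most $1$. Adding these terms gives the bound. ∎

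*Proof of Corollary 3.1.* The automata are $2n$-forgiving by Lemma 2.2. The probe plays $\mu^\star$ for a uniformly random number of rounds in $\{0,\dots,2H\}$. It has one tip for each choice of a transition table, an initial state, and a labeling of the states by actions in $I$. The tip follows its table along all of Alice's past actions and outputs the current label. Thus $\log N=O(n\log n)$.

Consider the true table and initial state, with each state labeled by its best response within $I$. By Lemma 2.1, this tip gains at least $c_0\|\nu-\nu^\star\|_1\ge0$ in a state where Bob plays $\nu$.

Every action satisfies $V(e_a,\nu)\le\|\nu-\nu^\star\|_1$, so some state has $\|\nu-\nu^\star\|_1\ge v(\beta)$. That state is visited within $2H$ rounds with probability at least $1/2$. Hence the edge is at least $c_0v(\beta)/(4H+2)$. Apply Theorem 3.2, using $T_0=T$ if $v(\beta)=0$. ∎

### A.4 Lower Bound

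*Proof of Lemma 3.3.* Let $E$ be the event in question. Let $\tau$ be the first round with $\sum_{s\le\tau}d_s^2\ge K$, or $T$ if there is none, and put $Q=\sum_{t\le\tau}d_t^2$. By Lemma 2.1, choose $\bar b_t\in J$ with $V(\mu^t,e_{\bar b_t})\le-c_0d_t$.

Consider the Bob who plays
$$\nu^t=\Big(1-\frac{d_t}{\sqrt K}\Big)\nu^\star+\frac{d_t}{\sqrt K}\,e_{\bar b_t}\qquad\text{for }t\le\tau,$$
and $\nu^\star$ afterwards. This is valid because $d_t\le2\le\sqrt K$. Let $\mathbb P'$ be the resulting law, and let $\mathbb P$ be the law against $\nu^\star$.

Under $\mathbb P'$, Alice's expected loss is at least $c_0\mathbb E'Q/\sqrt K$. Therefore
$$\mathbb P'[E]\le\frac{\mathbb E'Q}{K}\le\frac{r}{c_0\sqrt K}.$$
Moreover, $\mathrm{KL}(\nu^t\|\nu^\star)\le\chi^2(\nu^t\|\nu^\star)\le d_t^2/(\delta K)$. The chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb P)\le\mathbb E'Q/(\delta K)$.

The squared Hellinger distance is at most the KL divergence, so $(\sqrt{\mathbb P[E]}-\sqrt{\mathbb P'[E]})^2\le\mathrm{KL}(\mathbb P'\|\mathbb P)$. We conclude that
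$$\mathbb P[E]\le2\mathbb P'[E]+2\,\mathrm{KL}(\mathbb P'\|\mathbb P)\le\frac{4r}{c_0\delta\sqrt K}. \qquad ∎$$

*Proof of Theorem 3.3.* If $I\ne[A]$, let $g=\min_{a\notin I}|V(e_a,\nu^\star)|$, which is positive by (1), and set $r_0=g/96$. Otherwise set $r_0=1$. Choose $K=O(1+r^2)$ so that the bound in Lemma 3.3 is at most $1/12$.

Let $\tau$ be the first round $t\le T$ in which, once $\mu^t$ is announced, one of the following holds:
$$\sum_{s\le t}d_s^2\ge K,\qquad \sum_{s\le t}\mu^s([A]\setminus I)\ge\frac18,\qquad G_{t-1}\ge4\sqrt T .$$
Let $E$ be the event that such a round exists, and put $\tau=T+1$ otherwise.

*Against $\nu^\star$.* The first condition is met with probability at most $1/12$. The second never holds if $I=[A]$. Otherwise $g\,\mathbb E\sum_t\mu^t([A]\setminus I)\le r$, so it is met with probability at most $8r/g\le1/12$. The process $G$ is a supermartingale with increments in $[-1,1]$. By Kolmogorov's inequality for its martingale part, the third condition is met with probability at most $1/16$. Hence $\mathbb P_{\sigma,\nu^\star}[E]\le1/4$.

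*Against $\beta|h$.* Write $v=v(\beta)$ and $R=\mathcal R_\sigma(\beta)$. We have $G_{\tau-1}\le5\sqrt T$. On $E$, the conditional expected gain from round $\tau$ on is at most $Tv+L$. Thus
$$Tv-L-R\le5\sqrt T+\mathbb P_{\sigma,\beta|h}[E]\,(Tv+L),$$
and the hypothesis gives $\mathbb P_{\sigma,\beta|h}[E]\ge7/8$.

By the second stopping condition, an action outside $I$ is played before $\tau$ with probability at most $1/8$. So the event $E'=E\cap\{a^t\in I\text{ for all }t<\tau\}$ has probability at least $3/4$.

*The test.* Run $\sigma$ until $\tau$, feeding it the recorded pairs $(a^t,u^t)$. Let
$$\Lambda=\prod_{t<\tau}\frac{\mu^t(a^t)}{\mu^\star(a^t)},\qquad M=e^{K/\delta}.$$
If $E$ occurs, output $1$ with probability $\min\{1,\Lambda/M\}$. Otherwise output $0$.

Let $\mathbb E^\star$ denote expectation in this simulation. For either opponent, a change of measure gives $\mathbb E^\star[\Lambda\mathbb 1_E]=\mathbb P_\sigma[E']$. Each factor of $\Lambda$ has conditional second moment
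$$\sum_{a\in I}\frac{\mu^t(a)^2}{\mu^\star(a)}\le1+\frac{d_t^2}{\delta}.$$
So the squared partial products, multiplied by $\exp(-\sum_s d_s^2/\delta)$, form a supermartingale. Since $\sum_{t<\tau}d_t^2<K$, we get $\mathbb E^\star\Lambda^2\le M$.

Now use $\min\{\Lambda,M\}\ge\Lambda-\Lambda^2/(4M)$. Against $\beta|h$, the test outputs $1$ with probability at least $(3/4-1/4)/M$. Against $\nu^\star$, it does so with probability at most $1/(4M)$. Its advantage is at least $1/(4M)$. ∎

### A.5 Proof of Theorem 3.1

Clearly (c) implies (a).

Assume (a). Given $n$ and $\varepsilon$, some $T=\mathrm{poly}(n/\varepsilon)$ satisfies the hypothesis of Theorem 3.3 for all $\beta\in\mathcal C_n$ with $v(\beta)\ge\varepsilon$. The resulting test has constant advantage, which proves (b). With full support and $r=O(\sqrt{\log(nT)})$, the advantage is still inverse polynomial.

Assume (b). Choose $k\ge2$ large enough for both parts of Definition 2.1 and for $L\le n^k$. Let $\varepsilon=T^{-1/(6k^2)}$. Lemma 3.1 gives a probe with $m/\gamma\le C(n/\varepsilon)^{3k}$ against every $\beta\in\mathcal C_n$ with $v(\beta)\ge\varepsilon$.

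We may assume $r\le1$. Against these opponents, Theorem 3.2 gives regret
$$\tilde O\big(n^{4k}\,T^{1-1/(2k)}\log(2/r)\big).$$
Against the others it gives $O(n^kT^{1-1/k})+\varepsilon T$. This proves (c).

All constructions use the given strategy or test as a black box with polynomial overhead, so the efficient versions follow too. ∎

## B Deferred Proofs for Bounded-Memory Opponents

### B.1 Upper Bound

*Proof of Proposition 4.1.* Let $T\ge2$ and $q=\lceil2\log_2T\rceil$. If $r<28qp$, min-max play satisfies the bound. Otherwise, decreasing $r$ if necessary, assume $r\le28qp\sqrt T$. Define
$$m_0=\Big\lfloor\Big(\frac r{28qp}\Big)^2\Big\rfloor,\qquad m_j=4^jm_0,\qquad \ell_j=14p\sqrt{m_j},\qquad W_j=2q\ell_j .$$

Play proceeds in stages $j=0,1,\dots$. If $m_j<T$, stage $j$ runs the $m_j$-round strategy up to $q$ times. A run *succeeds*, and ends the stage, as soon as it has gained $W_{j+1}$. It *fails* if it first loses $\ell_j$ or reaches its horizon. After $q$ failures, Alice plays $\mu^\star$ for good. The first stage with $m_j\ge T$ consists of Steps 3 and 4 of Algorithm 1, with $R=p\sqrt T$ and $L=p$.

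The runs of stage $j$ lose at most $W_j$ in total, and $W_0\le r$. By induction, $r+G_t\ge W_j$ when stage $j$ starts. So $G_t\ge-r$ until Alice switches to $\mu^\star$, and the risk is at most $r$.

Suppose first that $v\sqrt{m_0}<14p(4q+1)$. Then $v=O(q^2p^2/r)$, and the regret is at most $vT+p+r$, which is within the bound.

Otherwise $vm_j-\ell_j\ge W_{j+1}$ for all $j$. By Lemma 3.2 and Markov's inequality, each run then succeeds with conditional probability at least $1/2$. The runs of stage $j$ have total shortfall $O(p\sqrt{m_j})$, and those of the last stage have shortfall $O(p\sqrt T)$. These terms sum to $O(p\sqrt T)$. The switch to $\mu^\star$ has probability $O(1/T)$ and contributes $O(1)$. ∎

### B.2 Lower Bound

*Proof of Theorem 4.2.* Choose $K=C(1+r)^2\ge4$ so that the bound in Lemma 3.3 is at most $1/8$. Let $\theta=c/\sqrt{nK}\le1/2$ for a small constant $c$. Let $\tau$ be the first round with $\sum_{s\le\tau}d_s^2\ge K$, and let $E$ be the event that it exists. Put $\tau=T+1$ otherwise. Then
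$$\mathbb P_{\sigma,\nu^\star}[E]\le1/8. \tag{2}$$
Fix $\beta$ as in the theorem and a history $h$, and write $v=v(\beta)$.

*Step 1: $E$ is likely against $\beta_\theta|h$.* In a fully mixed game, $V(\cdot,\nu^\star)=V(\mu^\star,\cdot)=0$. Since $\beta$ reacts only to Alice's actions, dilution multiplies every optimal value by $\theta$. Also, round $t$ has conditional expected gain at most $\theta d_t$.

By Cauchy–Schwarz, the rounds before $\tau$ gain at most $\theta\sqrt{KT}$ in expectation. Let $\mathbb P$ be the law of $\sigma$ against $\beta_\theta|h$. Then
$$\theta(Tv-4n)-R\le\theta\sqrt{KT}+\mathbb P[E]\,\theta(Tv+4n).$$
The hypothesis ensures $Tv\ge8(8n+R/\theta+\sqrt{KT})$. Hence $\mathbb P[E]\ge7/8$.

*Step 2: A segmented interaction.* We define a modified interaction, with law $\mathbb P'$. It stops when $\mu^\tau$ is announced or round $T$ is completed, and it is divided into *segments*.

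Each segment starts with $\Lambda=1$ and multiplies $\Lambda$ by $\mu^t(a^t)/\mu^\star(a^t)$ after every round. It ends when $\Lambda\notin(1/2,2)$, which we call an *exit*, or when the interaction stops. Bob plays $\nu^\star$ in the first $n$ rounds of each segment and follows $\beta_\theta|h$ in the others.

Condition on the start of a segment. Let $\mathbb Q$ be the law of the segment, and let $\mathbb Q^\star$ be its law when Alice's actions are instead drawn from $\mu^\star$. The final value of $\Lambda$ equals $d\mathbb Q/d\mathbb Q^\star$ and is at most $2/\delta$.

Under $\mathbb Q^\star$, the process $\Lambda_t$ is a martingale. In every round played, $\Lambda_{t-1}<2$ and $\chi^2(\mu^t\|\mu^\star)\le d_t^2/\delta$. At an exit, $\Lambda\le2(\Lambda-1)^2$. Summing over the rounds played in the segment,
$$\mathbb Q[\text{exit}]\le2\,\mathbb E_{\mathbb Q^\star}(\Lambda-1)^2\le\frac2\delta\,\mathbb E_{\mathbb Q^\star}\sum_t\Lambda_{t-1}^2d_t^2\le\frac4\delta\,\mathbb E_{\mathbb Q}\sum_td_t^2 .$$
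All segments but the last end in an exit, and $\sum_{t<\tau}d_t^2<K$. So the number $X$ of segments satisfies
$$\mathbb E'X\le1+4K/\delta. \tag{3}$$

*Step 3: The modification is invisible.* For every $\nu$,
$$\mathrm{KL}\big(\nu^\star\,\|\,(1-\theta)\nu^\star+\theta\nu\big)\le2\theta^2\chi^2(\nu\|\nu^\star)\le2\theta^2/\delta .$$
Bob's rules under $\mathbb P'$ and $\mathbb P$ differ in at most $nX$ rounds. By the chain rule and (3), the stopped interactions satisfy
$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le n\Big(1+\frac{4K}\delta\Big)\frac{2\theta^2}\delta\le\frac1{32}$$
if $c$ is small enough. Pinsker's inequality gives $\mathbb P'[E]\ge3/4$.

*Step 4: Sampling from a recording.* The test receives a recording of $\mu^\star$ against $\beta|h$. It produces each segment by repeating the following attempt.

1. Skip between $1$ and $n$ unused recorded rounds, so that the recorded and simulated round numbers agree modulo $n$.
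2. Run $\sigma$ from its state at the start of the segment, with fresh coins, feeding it consecutive recorded actions until the segment ends.
3. In the first $n$ rounds of the attempt, supply the payoff $U_{a,b}$ for a fresh $b\sim\nu^\star$. In later rounds, supply the recorded payoff with probability $\theta$, and such a fresh payoff otherwise.
4. Keep the segment with probability $\delta\Lambda/2$. Otherwise discard it and restore the state of $\sigma$.

Whenever a recorded payoff is used, the last $n$ recorded actions equal the last $n$ simulated actions, and the round numbers agree modulo $n$. So each attempt has law $\mathbb Q^\star$, whatever happened in discarded attempts. It is kept with probability exactly $\delta/2$, and the kept segment has law $\mathbb Q$. With an unlimited recording, the simulation therefore has law $\mathbb P'$.

Before every round played we have $\Lambda>1/2$. So the expected length of a segment under $\mathbb Q^\star$ is at most twice its expected length under $\mathbb Q$. By Wald's identity and (3), the expected number of recorded rounds used is at most
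$$m=\frac2\delta\Big(2T+n\big(1+4K/\delta\big)\Big).$$

The test has length $\lceil8m\rceil$. It outputs $1$ if the simulation finishes within the recording and $E$ occurs. By Markov's inequality, this has probability at least $3/4-1/8$ against $\beta|h$.

Against $\nu^\star$, all supplied payoffs come from $\nu^\star$. The simulation is then exactly $\sigma$ against $\nu^\star$, and by (2) the test outputs $1$ with probability at most $1/8$. The advantage is at least $1/2$. ∎

### B.3 Private Actions

*Proof of Proposition 4.2.* For $S\subseteq[n]$ and $\theta\in(0,1/4]$, the opponent $\beta^{S,\theta}$ plays in independent blocks of $2n$ rounds. We describe each move by its mean.

- In rounds $1,\dots,n$, he plays uniform signs $x_1,\dots,x_n$. Alice recovers them as $a^tu^t$.
- In round $n+j$, for $1\le j<n$, his mean is $-\theta2^{j-n}$ if Alice played $+1$ in all of rounds $n+1,\dots,n+j-1$. Otherwise it is $0$.
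- Call the block *opened* if Alice played $+1$ in all of rounds $n+1,\dots,2n-1$. In round $2n$, his mean is $2\theta$ if the block is opened, and $\theta\prod_{j\in S}x_j$ otherwise.

Over rounds $n+1,\dots,2n-1$, the products of Alice's action and Bob's mean sum to exactly
$$\theta2^{1-n}-\theta\,\mathbb 1\{\text{opened}\}. \tag{4}$$
So each block is worth $\theta(1+2^{1-n})$, the opponent is $O(1)$-forgiving, and always playing $+1$ has regret $O(1)$. Proposition 4.1 gives (ii).

For (i), the probe waits a uniformly random number of rounds in $\{2n,\dots,4n-1\}$. It has one tip for each $S$, namely the parity that Bob would use if the next round ended an unopened block. For large $n$, the correct tip has edge at least
$$\frac\theta{2n}(1-3\cdot2^{1-n})-\theta2^{1-n}\ge\frac\theta{4n}.$$
Since $v\le\theta/n$, Theorem 3.2 gives (i).

For (iii), let $m=T/(2n)$ and $\theta=c/(1+r)$ for a small constant $c$. Let $\beta^+$ be obtained by replacing the parity with a fresh uniform sign. Let $\beta^-$ play uniformly in the last round of every block, and like $\beta^+$ otherwise. It is an automaton with $O(n)$ states.

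Let $X$ count the opened blocks. By (4) and the risk bound against $\beta^-$, we have $\mathbb E^-X\le r/\theta+1$ for large $n$. The two opponents differ only in the last round of opened blocks. Hence
$$\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le C\theta^2\,\mathbb E^-X\le\tfrac18,$$
and Pinsker's inequality gives $\mathbb E^+X\le\mathbb E^-X+m/4$. Against $\beta^+$, Alice therefore gains at most
$$\theta(1+\mathbb E^+X)\le\theta(r/\theta+2+m/4).$$

A block of $\beta^{S,\theta}$ can be simulated from one noisy parity sample, by keeping its label with probability $2\theta$ and replacing it with a uniform sign otherwise. Uniform samples yield $\beta^+$. By Assumption 4.1, Alice's gain against $\beta^{S,\theta}$, averaged over $S$, is thus at most $\theta(r/\theta+3+m/4)$ for large $n$. Here we used $r\le T$, so that $\theta$ is inverse polynomial.

The optimum is at least $\theta m$. If $r/\theta+3\le m/4$, it follows that $R\ge\theta m/2$, and so $(1+r)R=\Omega(T/n)$. Otherwise $(1+r)^2=\Omega(m)$, and so $(1+r)\sqrt T=\Omega(T/\sqrt n)$. Both cases give (iii). ∎

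## C Deferred Proof for No-Regret Opponents

*Proof of Theorem 5.1.* Constants in this proof may depend on $\kappa$, and $T$ is large. Since $|I|\ge2$, Lemma 2.1 gives $b_0\in J$ such that $z(a)=U_{a,b_0}$ is not identically zero on $I$. Thus
$$\sum_a\mu^\star(a)z(a)=0,\qquad s:=\sum_a\mu^\star(a)z(a)^2>0 .$$
Let $\theta=(\kappa+1)/(s\sqrt T)$ and $F_t=\prod_{j\le t}(1-\theta z(a^j))$. Fix a $\kappa$-learner, and let $\mathbb P^\star$ be the law under min-max play.

*Step 1: Every learner is predictable.* The strategy $\mu(a)=\mu^\star(a)(1-\theta z(a))$ has $V(\mu,e_{b_0})=-\theta s$. Playing it in all rounds therefore gains at most $-\sqrt T$. Its likelihood ratio with respect to min-max play is $F_t$, so $\sum_t\mathbb E^\star[F_tu^t]\le-\sqrt T$.

Since $\mathbb E^\star[F_{t-1}u^t]\ge0$, we obtain
$$\sum_t\mathbb E^\star[F_{t-1}z(a^t)u^t]\ge\frac{\sqrt T}\theta=c_1T,\qquad c_1=\frac s{\kappa+1}.$$
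Also $\mathbb E^\star F_t^2\le C_1:=e^{(\kappa+1)^2/s}$. With $M=C_1/c_1$, this gives $\mathbb E^\star(F_t-M)_+\le C_1/(4M)=c_1/4$.

Put $\phi_t=\min\{F_{t-1}/M,1\}$ and $y_t=\phi_tz(a^t)u^t\in[-1,1]$. Then $\mathbb E^\star\sum_ty_t\ge2c_2T$, where $c_2=3c_1/(8M)$. So the event $E=\{\sum_ty_t\ge c_2T\}$ has $\mathbb P^\star[E]\ge c_2$.

*Step 2: The strategy and its risk.* Let $\lambda=c_2/32$, $\ w_0=e^{-\lambda c_2T/8}$, and $\eta(w)=\min\{\lambda w,T^{-1/2}\}$. In round $t$, Alice sets $x_t(a)=\eta(w_{t-1})\phi_tz(a)$ and plays $\mu^t(a)=\mu^\star(a)(1+x_t(a))$. She then updates
$$\hat y_t=\frac{y_t}{1+x_t(a^t)},\qquad w_t=w_{t-1}+\eta(w_{t-1})\hat y_t .$$
We have $|\hat y_t|\le2$ and $|\hat y_t-y_t|\le2/\sqrt T$. In particular, $|w_t-w_{t-1}|\le2\lambda w_{t-1}$, so $w_t>0$.

The conditional expected increase of $w$ is $V(\mu^t,\nu^t)-V(\mu^\star,\nu^t)\le V(\mu^t,\nu^t)$. Against every Bob, therefore,
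$$\mathbb EG_T\ge\mathbb Ew_T-w_0\ge-w_0. \tag{5}$$

*Step 3: On $E$, the account is large.* Let $\Psi(w)=\int_{w_0}^wd\xi/\eta(\xi)$. For $\xi$ between $w_{t-1}$ and $w_t$, the ratio $\eta(\xi)/\eta(w_{t-1})$ lies in $[1-2\lambda,1+2\lambda]$. Hence $\Psi(w_t)-\Psi(w_{t-1})\ge\hat y_t-8\lambda$. On $E$, summing gives
$$\Psi(w_T)\ge c_2T-2\sqrt T-8\lambda T\ge c_2T/2 .$$
For $w\ge w_0$ we also have $\Psi(w)\le\lambda^{-1}\log(w/w_0)+w\sqrt T$. Together these force $w_T\ge c_2\sqrt T/4$.

*Step 4: $E$ remains likely.* Let $\mathbb P$ be the law under Alice's actual strategy. Its likelihood ratio with respect to $\mathbb P^\star$ is $\Lambda=\prod_t(1+x_t(a^t))$.

Under $\mathbb P^\star$, each $x_t(a^t)$ has conditional mean zero and absolute value at most $T^{-1/2}$. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, we get $\mathbb E^\star[1/\Lambda]\le(1+2/T)^T\le e^2$. By Cauchy–Schwarz,
$$\mathbb P[E]\ge\frac{\mathbb P^\star[E]^2}{\mathbb E^\star[1/\Lambda]}\ge e^{-2}c_2^2 .$$
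With (5) and Step 3, this gives $\mathbb EG_T\ge e^{-2}c_2^3\sqrt T/4-w_0$. The strategy depends only on the game, $\kappa$ and $T$. ∎
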